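# A probabilistic Liu and Layland theorem for fixed-priority real-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sporadic tasks with independent random execution times under preemptive fixed-priority scheduling on one processor, with release times that do not depend on execution times. The synchronous release is known not to maximize the probability of a deadline miss. We prove that the Liu and Layland theorem nevertheless holds in the increasing convex order: the work executed in any window is dominated by the synchronous demand for a window of the same length. This holds at every utilization, whether or not late jobs are discarded. Suppose in addition that late jobs are discarded at deadlines no later than the next release. Then the miss probability of the $k$-th task is at most $k+1$ times the probability that its synchronous demand exceeds the window, and no factor below $k$ is valid, even for stable systems.

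## 1 Introduction

The critical instant theorem of Liu and Layland [1] reduces the analysis of a deterministic fixed-priority system to one scenario, in which all tasks start together. When execution times are random, designers want the same reduction for the probability of missing a deadline.

Zagalo, Abdeddaïm, Bar-Hen and Cucu-Grosjean [2] address this question for *stable* systems, whose mean utilization is below one. They give stability as a necessary condition for feasibility, and state a Liu and Layland theorem for a Brownian approximation of response times [2, Propositions 4 and 5]. For the actual schedule, Chen *et al.* [3] showed that the synchronous release need not maximize the miss probability. The safe analyses that followed add carry-in jobs, inflate execution times, or sum over starting points of the busy period.

We show that the unmodified synchronous demand does control the actual schedule, with no heavy-traffic approximation and no stability assumption. Execution times are independent throughout, and releases do not depend on them. Our contributions are:

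- a Liu and Layland theorem in the increasing convex order, with no loss and with or without discarding (Theorem 1). It makes the synchronous Chernoff, Hoeffding and Bernstein bounds safe for every sporadic release pattern;
- for systems that discard late jobs by their task's next release, the bound $\mathbf P(R>t)\le(k+1)\mathbf P(S_k(t)>t)$ up to the deadline, where $R$ is the response time of a job of the $k$-th task and $S_k(t)$ its synchronous demand. The factor drops to $2$ if the higher-priority synchronous demand cannot exceed $t$ (Theorem 2);
- stable systems with equal periods for which no factor below $k$ is valid (Theorem 3). The best factor thus lies in $[k,k+1]$;
- a sufficient counterpart to the necessary condition of [2]: explicit miss probability bounds for rate-monotonic, implicit-deadline systems whose *mean* utilization is below $k(2^{1/k}-1)$ (Proposition 2).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves the queueing inequalities, which Section 5 applies to response times. Section 6 gives the lower bound and a comparison with existing bounds. Section 7 lists open questions.

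**Table 1. Notations**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $C_{i,j}$ | execution times of $\tau_i$ | $T_i$ | minimum inter-arrival time |
| $W_\ell(t)$ | synchronous demand of level $\ell$ | $S_k(t)$ | $C_{k,1}+W_{k-1}(t)$ |
| $O_\ell(a,t)$ | level $\ell$ work executed in $[a,a+t)$ | $X(t)$ | unfinished work of a job |
| $R,\ D$ | response time, relative deadline | $w,\ g,\ b$ | demand, head and tail of a block |

## 2 Related work

Diaz *et al.* [4] compute response time distributions for periodic tasks with given offsets. For sporadic tasks, the convolution analysis of [5], the Chernoff bound of [6] and the Hoeffding and Bernstein bounds of [7] were derived from the synchronous release. The counterexample in [3] removed their justification. Corollary 1 below proves that these three concentration bounds are nonetheless safe.

The closest work is [3], which gives two safe bounds when late jobs are discarded. The *carry-in* bound counts $\lceil (t+D_i)/T_i\rceil$ jobs of a higher-priority task with relative deadline $D_i$, instead of $\lceil t/T_i\rceil$. The *inflation* bound samples the jobs of a longer interval and keeps the $\lceil t/T_i\rceil$ largest. Takahashi *et al.* [8] accelerate the carry-in computation. The analysis in [9] sums failure probabilities over the possible starts of the busy period. Our Theorems 1 and 2 involve neither a modified demand nor such a sum, and their constants do not depend on periods or distributions. We do not claim a smaller numerical value than [3] or [9] on every instance.

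We borrow several tools. The backward chain of pending jobs in Lemma 2 adapts the interval extension behind the inflation bound of [3]. The stationary backlog is Loynes' construction [10]. The comparison of a positively dependent sum with its independent version is classical [11]. Lemma 4 refines the reflection argument behind Lévy's maximal inequality.

## 3 Model

### 3.1 Probabilistic real-time tasks

Tasks $\tau_1,\dots,\tau_k$ are listed from highest to lowest priority. The execution times $C_{i,j}\ge0$ of all jobs are independent. Those of $\tau_i$ are distributed as a variable $C_i$ with finite mean $m_i$.

A *release pattern* fixes a sequence of release times in $[0,\infty)$ for each $\tau_i$, at least $T_i>0$ apart, and a deadline for each job. A job is *pending* from its release, included, until its completion or removal, excluded. The processor runs the oldest pending job of the highest-priority task that has one. Jobs of $\tau_1,\dots,\tau_\ell$ are of *level* $\ell$.

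**Definition 1.** In a *discarding* system, each deadline is no later than the next release of the same task, and an unfinished job is removed at its deadline. In a *non-discarding* system, deadlines are arbitrary and all jobs stay until completion.

The first regime is that of [2], [3], and the second that of [4]. Let $O_\ell(a,t)$ be the time spent on level $\ell$ jobs during $[a,a+t)$. The *synchronous demands* are

$$W_\ell(t)=\sum_{i=1}^{\ell}\sum_{j=1}^{\lceil t/T_i\rceil}C_{i,j},\qquad S_k(t)=C_{k,1}+W_{k-1}(t).$$

Note that $S_k(t)=W_k(t)$ for $0<t\le T_k$.

Consider a job of $\tau_k$ with release time $a$, execution time $C$ and relative deadline $D$. For $0<t\le D$, let $X(t)$ be the part of $C$ not executed by time $a+t$. We write $R>t$ for the event $X(t)>0$, so a deadline miss is the event $R>D$. In both regimes,

$$R>t\ \Longrightarrow\ O_k(a,t)=t. \tag{1}$$

In a discarding system each task has at most one pending job. Hence

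$$X(t)=\big(C+O_{k-1}(a,t)-t\big)^+, \tag{2}$$

and $C$ is independent of $O_{k-1}(a,t)$.

When the relative deadlines of the tasks are given, the *worst-case deadline failure probability* (WCDFP) of $\tau_k$ is the supremum of $\mathbf P(R>D)$ over release patterns and jobs, as in [3]. In [2] the supremum over jobs appears inside the probability. We keep it outside, since otherwise the value is one whenever misses recur, however rarely.

**Remark 1.** Random inter-arrival times, as in [2], are covered if the releases are independent of the execution times and the gaps of $\tau_i$ are at least $T_i$. Our bounds then hold conditionally on the releases. For a deadline equal to the next release, one takes $t=D$ and averages over $D$.

### 3.2 Elements of probability

For non-negative integrable variables, $U\le_{\rm icx}V$ means that $\mathbf E f(U)\le\mathbf E f(V)$ for every non-decreasing convex $f$. This is equivalent to $\mathbf E(U-x)^+\le\mathbf E(V-x)^+$ for all real $x$ [12, Section 4.A].

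We also use the Harris inequality [13], [14]. If $U$ and $V$ are coordinatewise non-decreasing functions of the same finitely many independent variables, then $\mathbf P(U>u,V>v)\ge\mathbf P(U>u)\mathbf P(V>v)$.

### 3.3 Backlog and periodic slots

Fix a level $\ell$ and a window of length $t>0$, and shift time so that the window is $[0,t)$. A level $\ell$ job released before $0$ is called *old*. We compare the release pattern with one whose period is the window length.

Take a task $\tau_i$ with $i\le\ell$ and put $n_i=\lceil t/T_i\rceil$. Its releases in $[0,t)$ are $r_1<\dots<r_h$, where $0\le h\le n_i$. Its earlier releases are $r_0,r_{-1},\dots$ in decreasing order, with $r_j=-\infty$ once they are exhausted.

**Lemma 1.** *There is a non-decreasing real sequence $(s_j)_{j\in\mathbb Z}$ such that $s_{j+n_i}=s_j+t$ for all $j$, $s_0<0\le s_1$, $s_j=r_j$ for $1\le j\le h$, and $s_j\ge r_j$ for $j\le0$.*

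*Proof.* Let $\sigma=\max(r_h,0)-t<0$. Put $s_j=\max(r_j,\sigma)$ for $h-n_i<j\le h$. These $n_i$ numbers are non-decreasing and lie in $[\sigma,\sigma+t]$. Their extension by $s_{j+n_i}=s_j+t$ is therefore non-decreasing. Clearly $s_j=r_j$ for $1\le j\le h$.

We have $s_0=\max(r_0,\sigma)<0$ if $h<n_i$, and $s_0=r_h-t<0$ if $h=n_i$. We have $s_1=r_1\ge0$ if $h\ge1$, and $s_1\ge\sigma+t=0$ if $h=0$.

Finally $n_iT_i\ge t$, so downward induction gives $r_j\le r_{j+n_i}-t\le s_{j+n_i}-t=s_j$ for $j\le h-n_i$. ∎

We call $s_j$ the *slot* of the job released at $r_j$. Consecutive slots of a task are at most $t$ apart. Each slot carries the execution time of its job, or a new independent copy of $C_i$ if it has no job.

For $N\ge0$, *block* $N$ consists of the slots of all $\ell$ tasks in $[-Nt,-Nt+t)$. In every block, the slots have the same relative positions $0\le z_1\le\dots\le z_n<t$, with ties ordered in the same way. Put $z_{n+1}=t$. The blocks carry independent, identically distributed vectors $(x_1,\dots,x_n)$ with independent coordinates. For such a vector define

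$$G_j=x_1+\dots+x_j+t-z_{j+1}\qquad(0\le j\le n),$$

$$w=G_n=\sum_{j=1}^n x_j,\qquad g=\min_jG_j,\qquad b=w-g=\max_j\big(x_{j+1}+\dots+x_n-t+z_{j+1}\big).$$

The *head* $g$ and the *tail* $b$ are non-negative and non-decreasing in each $x_j$. Intuitively, they are the work done within the block and the work left at its end by an initially idle processor. The demand $w$ is distributed as $W_\ell(t)$.

Write $w_N,g_N,b_N$ for the values in block $N$, and set

$$B_L=\max_{1\le N\le L}\Big(b_N+\sum_{j=1}^{N-1}(w_j-t)\Big),\qquad B_\infty=\sup_L B_L .$$

Let $B'_L$ be the same quantity built from blocks $2,3,\dots$ instead of $1,2,\dots$. Then

$$B_L=\max\big(b_1,\;B'_{L-1}+w_1-t\big)\qquad(2\le L\le\infty). \tag{3}$$

**Lemma 2.** *In both regimes, $O_\ell(0,t)\le\min(t,B_\infty+g_0)$. In a discarding system, $O_\ell(0,t)\le B_\ell+g_0$.*

*Proof.* Let $\beta$ be the remaining work of the old jobs pending at $0$, and let $(x_j)$ be the vector of block $0$. The level $\ell$ work executed in $[0,z_{j+1})$ is at most $\beta+x_1+\dots+x_j$. That executed in $[z_{j+1},t)$ is at most $t-z_{j+1}$. Thus $O_\ell(0,t)\le\min(t,\beta+g_0)$, and it remains to bound $\beta$.

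Call $s\le0$ *admissible* if:

- the processor runs level $\ell$ jobs throughout $[s,0)$;
- every old job that runs in $[s,0)$, or is pending at $0$, has its slot in $[s,0)$.

For such an $s$, the quantity $|s|+\beta$ is at most the total carried by the slots in $[s,0)$. If $s=0$, then $\beta=0$. Otherwise write $s=-Nt+z$ with $N\ge1$ and $0\le z<t$. Let $j$ be the number of relative positions smaller than $z$. Since $z_{j+1}\ge z$, the definition of $b_N$ gives
$$\beta\le b_N+\sum_{i=1}^{N-1}(w_i-t).$$
Therefore $\beta\le B_L$ whenever some admissible $s$ satisfies $s\ge-Lt$.

Take the smallest $s\le0$ such that a level $\ell$ job is pending at every instant of $[s,0)$. No level $\ell$ job released before $s$ is still pending at $s$. Slots do not precede releases, so $s$ is admissible. This proves the first claim.

Now assume the system is discarding. Put $t_{\ell+1}=0$ and proceed for $i=\ell,\dots,1$. If an old job of $\tau_i$ is pending at $t_{i+1}$, *select* it and put $t_i=\min(s_j,t_{i+1})$, where $s_j$ is its slot. Otherwise put $t_i=t_{i+1}$.

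For a selected job we have $s_{j+1}\ge t_{i+1}$. Indeed, $s_1\ge0$ if $j=0$. If $j<0$, the job is gone by $r_{j+1}$, so $s_{j+1}\ge r_{j+1}>t_{i+1}$. Hence $t_i\ge t_{i+1}-t$ for every $i$, and $t_1\ge-\ell t$.

We check that $t_1$ is admissible. The selected job of $\tau_i$ is released by $t_i$, so it is pending throughout $[t_i,t_{i+1})$. Thus the processor runs level $\ell$ jobs throughout $[t_1,0)$, and it does not run $\tau_i$ in $[t_1,t_i)$. An old job of $\tau_i$ that runs in $[t_1,0)$, or is pending at $0$, is therefore pending at some time $u\ge t_i$. Since $\tau_i$ has at most one pending job at a time, this job is either the selected one or is released after $t_{i+1}$. In both cases its slot is at least $t_i\ge t_1$. ∎

## 4 Queueing inequalities

This section concerns only the independent blocks of Section 3.3.

### 4.1 The convex inequality

**Lemma 3.** $\min(t,B_\infty+g_0)\le_{\rm icx}w_0$.

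*Proof.* Put $O^*=\min(t,B_\infty+g_0)$. If $\mathbf Ew_0\ge t$, then $O^*\le\mathbf Ew_0$, and Jensen's inequality gives the result.

Assume $\mathbf Ew_0<t$. Since $b_N\le w_N$, the strong law of large numbers shows that $B_\infty$ is almost surely finite. By (3),
$$B_\infty-B'_\infty=w_1-\min(t,B'_\infty+g_1).$$
The variables $B_\infty$ and $B'_\infty$ have the same law, so $\min(B_\infty,M)-\min(B'_\infty,M)$ has mean zero for every $M>0$. Its absolute value is at most $w_1+t$. Letting $M\to\infty$, dominated convergence gives $\mathbf EO^*=\mathbf Ew_0$.

Let $Y=b_1+g_0$. Then $\mathbf EY=\mathbf Ew_0=\mathbf EO^*$ and $O^*\ge\min(t,Y)$. For $x<t$ it follows that
$$\mathbf E(O^*-x)^+=\mathbf EO^*-x+\mathbf E(x-O^*)^+\le\mathbf EY-x+\mathbf E(x-Y)^+=\mathbf E(Y-x)^+ .$$
For $x\ge t$ the left side is zero. Hence $O^*\le_{\rm icx}Y$.

Finally, $(b+g-x)^+=\int_{\mathbb R}\mathbf 1_{\{b>u\}}\mathbf 1_{\{g>x-u\}}\,du$. The independence of the blocks and the Harris inequality give
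$$\mathbf E(Y-x)^+=\int\mathbf P(b_0>u)\,\mathbf P(g_0>x-u)\,du\le\int\mathbf P(b_0>u,\ g_0>x-u)\,du=\mathbf E(w_0-x)^+ .\qquad∎$$

### 4.2 The reflection inequality

Convex domination does not bound the ratio of two tail probabilities. For that we need a finer comparison between one block and the sum of a head and a tail taken from different blocks.

**Lemma 4.** *For every $N\ge1$, every real $y$ and every Borel set $K$,*
$$\mathbf P(b_N+g_0>y,\ w_0+w_N\in K)\le2\,\mathbf P(w_0>y,\ w_0+w_N\in K).$$

*Proof.* **Symmetrization.** Let $(x_j)$ and $(x'_j)$ be the vectors of blocks $N$ and $0$. Condition on all the unordered pairs $\{x_j,x'_j\}$. This fixes $w_0+w_N$, so it suffices to prove the conditional inequality without $K$.

The numbers $e_j=(x'_j-x_j)/2$ now have fixed absolute values and independent uniform signs. We use an auxiliary fair sign when $e_j=0$. For $0\le j\le n$ put
$$U_j=\sum_{l\le j}\frac{x_l+x'_l}2+t-z_{j+1},\qquad\Delta_j=\sum_{l\le j}e_l .$$
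The $U_j$ are fixed. The quantity $G_j$ equals $U_j-\Delta_j$ in block $N$ and $U_j+\Delta_j$ in block $0$.

Let $c$ be the first index minimizing $U_j$, and define
$$u_j=U_j-U_c\ge0,\qquad d_j=\Delta_j-\Delta_c,\qquad Z=U_n+\sum_{l\le c}e_l-\sum_{l>c}e_l .$$
The index $c$ does not depend on the signs, so $Z$ has the same conditional law as $w_0=U_n+\Delta_n$. Put $\mu^\pm=\max_j(\pm d_j-u_j)\ge0$. Then
$$Y:=b_N+g_0=U_n-\Delta_n-\min_j(U_j-\Delta_j)+\min_j(U_j+\Delta_j)=Z+\mu^+-\mu^- .$$
It is therefore enough to inject the sign vectors with $Y>y\ge Z$ into those with $Z>y$.

**The map.** The *left side* is $\{0,\dots,c\}$ and the *right side* is $\{c,\dots,n\}$. For any sign vector, call *dominant* the side on which the maximum of $|d_j|-u_j$ is larger, choosing the left in case of a tie.

Suppose $Y>y\ge Z$. Then $\mu^+>\mu^-$, so $\max_j(|d_j|-u_j)=\mu^+$. This maximum is attained at an index $i$ of the dominant side. Since $-d_i-u_i\le\mu^-<\mu^+$, we must have $d_i-u_i=\mu^+$. Consequently
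$$Z+d_i\ge Z+\mu^+\ge Y>y .$$
Let $m$ be the index of the dominant side farthest from $c$ such that $Z+d_m>y$. Then $d_m>y-Z\ge0$, and $i$ lies between $c$ and $m$, inclusive. Reverse the signs of all $e_l$ with $\min(c,m)<l\le\max(c,m)$.

**Properties of the image.** For any $j$, the sum $Z+d_j$ does not involve the $e_l$ with $\min(c,j)<l\le\max(c,j)$, because these terms cancel. The reversal thus has the following effects.

1. $Z+d_j$ is unchanged for $j=m$ and for all $j$ beyond $m$ on that side.
2. $d_j$ changes sign for all $j$ between $c$ and $m$, inclusive.
3. $d_j$ is unchanged on the other side.

By 1 and 2, the new value of $Z$ is $Z+2d_m$, which exceeds $y$.

By 2, the value $|d_i|-u_i$ is preserved, so the maximum on the dominant side does not decrease. By 3, the maximum on the other side is unchanged. The image therefore has the same dominant side as the original. By 1, $m$ is still the farthest index on that side with $Z+d_m>y$.

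We can thus recover the side and the index $m$ from the image, and undo the reversal. The map is injective. ∎

### 4.3 Backlog over several blocks

Applying Lemma 4 separately to $L$ pairs of blocks would cost a factor $2L$. The constraint on $w_0+w_N$ lets us pay for the reflection only once.

**Lemma 5.** *For every integer $L\ge1$ and every $x\le t$,*
$$\mathbf P(B_L+g_0>x)\le(L+2)\,\mathbf P(w_0>x).$$
*For $L=1$ the factor can be replaced by $2$.*

*Proof.* The last statement is Lemma 4 with $K=\mathbb R$.

Put $\xi_j=w_j-x$ and $\pi=\mathbf P(\xi_0>0)$. Let $V_N=\xi_1+\dots+\xi_N$, with $V_0=0$. Define the events
$$Q=\{\xi_j>0\text{ for some }0\le j<L\},\qquad H_N=\{\xi_1\le0,\dots,\xi_{N-1}\le0\}.$$
Then $\mathbf P(Q)\le L\pi$. Let $K_N=(-\infty,0]$ for $N<L$, and $K_L=\mathbb R$.

Suppose that $B_L+g_0>x$ and that $Q$ does not occur. Since $w_j-t\le\xi_j$, there is an $N\in\{1,\dots,L\}$ for which the event
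$$H_N\cap\{b_N+g_0>x-V_{N-1}\}\cap\{\xi_0+\xi_N\in K_N\}$$
occurs. Apply Lemma 4 conditionally on blocks $1,\dots,N-1$. This event has probability at most $2\mathbf P(A_N)$, where
$$A_N=H_N\cap\{\xi_0+V_{N-1}>0\}\cap\{\xi_0+\xi_N\in K_N\}.$$

Each $A_N$ is contained in $\{\xi_0>0\}$. The $A_N$ are also pairwise disjoint. Indeed, if $N<M\le L$, then on $A_M$ we have $\xi_0+\xi_N\ge\xi_0+V_{M-1}>0$, which excludes $A_N$. Hence $\sum_N\mathbf P(A_N)\le\pi$, and the total probability is at most $L\pi+2\pi$. ∎

## 5 Time demand analysis

### 5.1 The critical instant in the convex order

**Theorem 1.** *In a discarding or non-discarding system, for every release pattern, every level $\ell$, every instant $a$ and every $t>0$,*
$$O_\ell(a,t)\le_{\rm icx}W_\ell(t).$$
*In a discarding system, every job of $\tau_k$ moreover satisfies*
$$X(t)\le_{\rm icx}\big(S_k(t)-t\big)^+\qquad(0<t\le D).$$

*Proof.* The first claim combines Lemmas 2 and 3. For the second, condition on $C$ in (2). If $f$ is non-decreasing and convex, so is $y\mapsto f((C+y-t)^+)$, and the first claim applies. ∎

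**Corollary 1.** *In both regimes, every job of $\tau_k$ satisfies, for $0<t\le D$,*
$$\mathbf P(R>t)\le\inf_{x<t}\frac{\mathbf E(W_k(t)-x)^+}{t-x}\le\inf_{\theta>0}\;e^{-\theta t}\prod_{i=1}^k\big(\mathbf Ee^{\theta C_i}\big)^{\lceil t/T_i\rceil}.$$

*Proof.* Let $f\ge0$ be non-decreasing and convex. By (1) and Theorem 1,
$$f(t)\,\mathbf P(R>t)\le\mathbf Ef(W_k(t)). \tag{4}$$
Taking $f(y)=(y-x)^+$ gives the first inequality. For the second, choose $x=t-1/\theta$ and use $(1+z)^+\le e^z$. ∎

The last expression is the synchronous Chernoff bound. The Hoeffding and Bernstein bounds are upper estimates of it, so they are safe as well.

### 5.2 Worst-case response time

**Theorem 2.** *Consider a discarding system with $k\ge2$, any release pattern, any job of $\tau_k$, and $0<t\le D$. Let*
$$p=\mathbf P(S_k(t)>t),\qquad q=\mathbf P(W_{k-1}(t)>t).$$
*Then*
$$\mathbf P(R>t)\le\min\big\{(k+1)p,\ \ 2p+kq\big\}.$$
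*For $k=2$, we also have $\mathbf P(R>t)\le2p$.*

*Proof.* Build the blocks of level $L=k-1$ for the window starting at the release of the job. They are independent of its execution time $C$. By (2) and Lemma 2, $R>t$ implies $B_L+g_0>t-C$.

Apply Lemma 5 with $x=t-C$, conditionally on $C$. Since $\mathbf P(w_0>t-C)=p$, we obtain the bound $(k+1)p$, and the bound $2p$ when $k=2$.

Now let $k\ge3$. By (3), $B_L=b_1$ unless $B'_{L-1}+g_1>t$. By Lemma 5 with $x=t$, this exception has probability at most $(L+1)q=kq$. By Lemma 4, $\mathbf P(b_1+g_0>t-C)\le2p$. Adding the two probabilities completes the proof. ∎

For relative deadlines $D_i\le T_i$ with discarding, this gives
$$\mathrm{WCDFP}\le(k+1)\inf_{0<t\le D_k}\mathbf P(S_k(t)>t).$$

**Remark 2 (equality in Theorem 1).** Take such a system, and suppose that $D_k$ is a multiple of $T_1,\dots,T_{k-1}$. Suppose also that $\tau_1,\dots,\tau_{k-1}$ never miss a deadline under the synchronous periodic release. For that release, $O_{k-1}(0,D_k)=W_{k-1}(D_k)$. The first job of $\tau_k$ then maximizes $\mathbf Ef(X(D_k))$ over all patterns and jobs, for every non-decreasing convex $f$ at once. With $t=D_k$ we also have $q=0$, so $p\le\mathrm{WCDFP}\le2p$.

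Theorem 2 tests the demand at one instant. Testing it at all instants gives a probability that may be smaller, for which we obtain a larger factor. The proof sums over starting points, as in [9], and bounds their number independently of the periods.

**Proposition 1.** *Under the assumptions of Theorem 2,*
$$\mathbf P(R>t)\le2^{k-1}\,\mathbf P\big(S_k(u)>u\text{ for all }0<u\le t\big).$$

*Proof.* Let the job be released at $0$. Build the chain $t_k=0\ge t_{k-1}\ge\dots\ge t_1$ of Lemma 2, using release times in place of slots. Each $t_i$ is either $t_{i+1}$ or the last old release of $\tau_i$ not later than $t_{i+1}$. Hence $t_1$ belongs to a deterministic set of at most $2^{k-1}$ instants.

Suppose $R>t$ and $t_1=s$. As in Lemma 2, throughout $[s,t)$ the processor runs either our job or higher-priority jobs released at or after $s$. Our job remains unfinished. So for every $0<u\le t$, its execution time plus the higher-priority demand released in $[s,s+u)$ exceeds $u$.

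That demand is at most the total of the first $\lceil u/T_i\rceil$ jobs of each $\tau_i$, $i<k$, released from $s$ on, completed by independent copies if necessary. For fixed $s$, this total is distributed as the process $W_{k-1}(\cdot)$ and is independent of $C$. Summing over the possible values of $s$ gives the bound. ∎

### 5.3 A mean utilization bound

Following the notation of [2], put $\bar u_k=\sum_{i\le k}m_i/T_i$ and $v_k^2=\sum_{i\le k}\operatorname{Var}(C_i)/T_i$.

**Proposition 2.** *Assume $T_1\le\dots\le T_k$, $v_k<\infty$, and $\bar u_k\le(1-\delta)\,k(2^{1/k}-1)$ for some $0<\delta<1$. In both regimes, every job of $\tau_k$ with $D\ge T_k$ satisfies*
$$\mathbf P(R>D)\le\frac{4v_k^2}{4v_k^2+\delta^2T_k}.$$
*If moreover $C_i-m_i\le\kappa$ almost surely for all $i$, with $\kappa>0$, then*
$$\mathbf P(R>D)\le\exp\Big(-\frac{\delta^2T_k}{8v_k^2+4\kappa\delta/3}\Big).$$

*Proof.* By [1], deterministic tasks with execution times $m_i/(1-\delta)$ and periods $T_i$ are schedulable under rate-monotonic priorities. By the time demand criterion [15], there is therefore a $t_0\in(0,T_k]$ with $\sum_i\lceil t_0/T_i\rceil m_i\le(1-\delta)t_0$.

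Let $t=\lfloor T_k/t_0\rfloor t_0$, so that $T_k/2<t\le T_k$. The ceiling is subadditive, so $\mu:=\mathbf EW_k(t)\le(1-\delta)t$. Since $t/T_i>1/2$, we have $\lceil t/T_i\rceil\le2t/T_i$. Thus $\sigma^2:=\operatorname{Var}W_k(t)\le2tv_k^2$.

Apply (4) with $f(y)=\big((y-\mu+\sigma^2/(t-\mu))^+\big)^2$. This gives
$$\mathbf P(R>D)\le\mathbf P(R>t)\le\frac{\sigma^2}{\sigma^2+(t-\mu)^2}\le\frac{2v_k^2}{2v_k^2+\delta^2t},$$
and the first bound follows from $t>T_k/2$.

For the second, Bernstein's estimate [16, Chapter 2] states that for $y>0$,
$$\inf_{\theta>0}\mathbf Ee^{\theta(W_k(t)-\mu-y)}\le\exp\Big(-\frac{y^2}{2\sigma^2+2\kappa y/3}\Big).$$
Take $y=\delta t\le t-\mu$ and use Corollary 1, together with $\sigma^2\le2tv_k^2$ and $t>T_k/2$. ∎

The threshold $k(2^{1/k}-1)$ cannot be raised, since it is already optimal when $v_k=0$ [1].

## 6 Tightness and comparison

### 6.1 A lower bound for stable systems

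For two tasks, the next construction has the same mechanism as the counterexample of [3]. Each further task carries the effect of one long job into one more period.

**Theorem 3.** *Let $k\ge2$ and $0<\varepsilon<2^{-k}$. There is a stable discarding system of $k$ tasks, with all periods and deadlines equal to $1$, such that:*

1. *$\mathbf P(S_k(1)>1)=\mathbf P(S_k(u)>u\text{ for all }0<u\le1)=\varepsilon$, and this is the miss probability of $\tau_k$ under the synchronous release;*
2. *for suitable offsets, every job of $\tau_k$ released after time $k-2$ misses its deadline with probability $1-(1-\varepsilon)^k$.*

*Consequently, the factor $k+1$ of Theorem 2 cannot be replaced by any number below $k$.*

*Proof.* A job of $\tau_1$ is *long*, with execution time $1$, with probability $\varepsilon$. Otherwise it is *short*, with execution time $1/2$. Let $C_i=2^{-i}$ for $1<i<k$, and $C_k=\frac32\,2^{-k}$. For $0<u\le1$,
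$$S_k(u)=C_{1,1}+\tfrac12-2^{-k-1}.$$
This exceeds $1$ exactly when the job of $\tau_1$ is long, which proves the first claim. The mean utilization is $1+\varepsilon/2-2^{-k-1}<1$.

Now release $\tau_1$ at the integers $m\ge0$, and each $\tau_i$ with $i\ge2$ at the times $m+\frac12+2^{-i}$. Put
$$I_i^m=\big[m+\tfrac12,\ m+\tfrac12+2^{-i}\big).$$
We claim the following for $1\le i<k$ and $m\ge i-1$. The part of $[m,m+1)$ left free by level $i$ is $I_i^m$ if the jobs of $\tau_1$ released at $m-i+1,\dots,m$ are all short, and is empty otherwise.

This is clear for $i=1$. For $i\ge2$, the releases of $\tau_i$ are the midpoints of the intervals $I_{i-1}^m$, and each job needs half of such an interval. If level $i-1$ leaves $I_{i-1}^m$ free, its second half is used by the job released at its midpoint. Its first half, $I_i^m$, is used by the preceding job of $\tau_i$, unless that job was served in $I_{i-1}^{m-1}$. So $I_i^m$ stays free exactly when level $i-1$ leaves both $I_{i-1}^{m-1}$ and $I_{i-1}^m$ free. This proves the claim by induction.

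For $m\ge k-1$, consider the job of $\tau_k$ released at the midpoint of $I_{k-1}^{m-1}$. It can run only in the second half of that interval and in the first half of $I_{k-1}^m$. Each half has length $2^{-k}$, so it meets its deadline exactly when both are free. This happens exactly when the $k$ jobs of $\tau_1$ released at $m-k+1,\dots,m$ are short.

Finally, $(1-(1-\varepsilon)^k)/\varepsilon\to k$ as $\varepsilon\to0$. ∎

For $k=2$ this system has $q=0$. The coefficient $2$ in Theorem 2 is therefore optimal.

**Remark 3.** Theorem 2 requires discarding. Take two synchronous tasks with periods and deadlines $1$ in a non-discarding system. Let $C_2=1/2$, and let $C_1$ equal an integer $M\ge1$ with probability $\varepsilon$ and $0$ otherwise. Then $p=\varepsilon$ at $t=1$. However, a job of $\tau_2$ misses its deadline whenever one of the last $M$ jobs of $\tau_1$ has length $M$. The ratio is unbounded, even among stable systems.

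### 6.2 Comparison with carry-in and inflation

Both demands used in [3] stochastically dominate $S_k(t)$. The bound of Theorem 2 is therefore never more than $k+1$ times either of theirs. In the other direction, the gap can be exponential in $k$.

**Example 1.** Let $k=n+1$, with all periods and deadlines equal to $1$. For $i\le n$, let $C_i$ be $0$ or $1/n$ with equal probabilities, and let $C_k=1/3$. The mean utilization is $5/6$.

For every $t\in(0,1]$, the carry-in demand counts two jobs per higher-priority task, and it converges in probability to $1/3+1$ as $n\to\infty$. Inflation keeps the largest of at least two samples per task, so its demand dominates a variable converging to $1/3+3/4>1$. Both bounds on the WCDFP thus tend to $1$.

In contrast, Corollary 1 with $t=1$ and Hoeffding's estimate give $\mathrm{WCDFP}\le e^{-2n(1/6)^2}=e^{-n/18}$.

## 7 Future work

### 7.1 The exact factors

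The optimal multiple of $p$ in Theorem 2 is $2$ for two tasks. For $k\ge3$ we have only placed it in $[k,k+1]$, and we conjecture that it is $k$. For the all-instants probability of Proposition 1, the optimal factor lies between $k$ and $2^{k-1}$.

### 7.2 Extension to arrival rates and dependence

Remark 1 handles random arrivals through their minimum gaps, whereas the approximation in [2] uses their rates. We do not know whether Theorem 1 holds with renewal counts in place of $\lceil t/T_i\rceil$. Our proofs also rely on independent execution times, and do not cover releases that react to them.

## 8 Conclusion

With independent execution times and releases fixed in advance, the Liu and Layland theorem holds for the actual schedule in the increasing convex order. Concentration bounds computed from the synchronous demand are therefore safe without correction. In discarding systems, the exact tail probability of that demand becomes safe after multiplication by $k+1$, and this factor is within one of the best possible.
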